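\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\begin{document}
\title{The Optimal Convergence Rate of Online Quantum State Reconstruction with Unknown Evolution Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast the state of a $d$-dimensional open quantum system can be tracked from measurements with Gaussian noise. For the normalized distance after $T$ samples, Cong and Qin stated the order $O(1/\sqrt T)$ for the OPG-ADMM algorithm, and $O(1/T)$ plus a non-vanishing error term for the KF-QSE algorithm. We give a subspace Kalman algorithm that, like these two, does not use the evolution operators. Its amortized cost per sample is polylogarithmic in $T$. First, its loss function is shown to have order $\log T/T$ for every sampling matrix. Then, for informationally complete sampling with effective noise variance $\nu^2$, its expected normalized distance is bounded by $O(\nu^2d^5\log T/T)$, uniformly over all quantum channels and initial states and with no error term. A lower bound for all algorithms matches this bound up to an absolute constant, logarithm included, for horizons ranging from polynomial to exponential in $d$. For fixed $d$, the order $\log T/T$ is also optimal as $T\to\infty$. Finally, both earlier algorithms are shown to have a positive error floor under persistent noise.
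\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{nline} quantum state reconstruction estimates the current density matrix of an evolving system while the measurement data arrive, as state feedback requires. Silberfarb et al. showed how to reconstruct a state from a continuous weak measurement record \cite{SJD}. Youssry et al. proved convergence of a matrix-exponentiated gradient method for a fixed state \cite{YFT}, and Rambach et al. applied that method to changing states \cite{RYTR}. Chen et al. bounded the regret for changing states in terms of their path length \cite{Chen}. The path length of an oscillating state grows linearly, so bounds of this type do not give a vanishing error.

Related tools come from signal processing, because each entry of a $d\times d$ state driven by a fixed channel obeys a linear recurrence of order $N=d^2$. Kumaresan and Tufts built linear predictors from the singular vectors of a Hankel matrix \cite{KT}. Agarwal et al. bounded the time-averaged error of a multivariate method of this kind \cite{AAS}. Harchaoui et al. obtained pointwise guarantees without frequency separation by fitting a filter through convex optimization \cite{HJNO,HJNO2}. The closest recent work is that of Ostrovskii, who proved near-optimal denoising bounds for unknown recurrences \cite{Ost}. He also showed that a causal filter of length $T$ which reproduces all solutions of a non-explosive recurrence has squared norm of order $N^2/T$ in the worst case. Summed over the $d^2$ entries, with noise variance $\nu^2$ in each, this gives a squared Frobenius error of order $\nu^2d^6/T$, even before the logarithmic cost of learning the filter is paid.

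In 2024, Cong and Qin \cite{CQ} compared the online proximal gradient-based alternating direction method of multipliers (OPG-ADMM) with Kalman filtering-based quantum state estimation (KF-QSE). Their main theorems bound the loss functions and the normalized distance by $O(1/\sqrt T)$ for the first algorithm and by $O(1/T)+Err_T$ for the second, where $Err_T$ does not tend to zero. They give neither a lower bound nor the dependence on $d$.

To our knowledge, the best possible rate for this problem has not been determined before. We propose a subspace Kalman algorithm, SK-QSE, whose squared Frobenius error is $O(\nu^2d^4\log T/T)$ and whose normalized distance is $O(\nu^2d^5\log T/T)$. This improves the order $1/\sqrt T$, removes $Err_T$, and lowers the power of $d$ given by the general theory of recurrences from six to four. We then prove that the bound is optimal. The upper bound uses the fact that a channel contracts the trace norm, so that a predictor which is nearly exact on old data stays nearly exact at all later times. The lower bound uses a channel that writes an unknown matrix into the state just before time $T$.

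Several ingredients are borrowed. The subspace step follows \cite{KT} and is computed as in \cite{HMT}. The log-determinant estimate is standard for recursive least squares \cite{LW}. Predictors are averaged over memory lengths in \cite{HJW}, and the two-sided filter of \cite{Ost} is a related average. The lower bounds use Dolph's Chebyshev substitution \cite{Dolph}, Assouad's method \cite{Tsy}, and a standard mixture over frequencies (compare \cite{HJNO}). No result of \cite{CQ} is used in the proofs.

\section{Preparation work}
\subsection{Online quantum state reconstruction problem}
For $n$ qubits put $d=2^n$ and $N=d^2$. Let $\mathbb H$ be the $N$-dimensional real space of Hermitian $d\times d$ matrices with the Frobenius inner product, and let $\cC=\{\rho\in\mathbb H:\rho\succeq0,\ \tr\rho=1\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, including an element of $\mathbb H$, and the operator norm of a linear map. The letters $C,c$ denote positive absolute constants.

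The true state evolves under a quantum channel $\cE$:
\begin{equation}\label{dyn}
\rho_k^*=\cE(\rho_{k-1}^*)=\sum_iA_i\rho_{k-1}^*A_i^\dagger,\qquad \sum_iA_i^\dagger A_i=I.
\end{equation}
In \cite{CQ} there are $d$ evolution operators $A_i$. Our upper bounds allow any number, and our lower bounds use at most $d$. The data are
\begin{equation}\label{obs}
b_k=\cA\rho_k^*+e_k\in\mathbb R^l,
\end{equation}
where $\cA:\mathbb H\to\mathbb R^l$ is the sampling matrix and the $e_k$ are independent $\mathcal N(0,\sigma^2I)$ vectors with $\sigma>0$. An algorithm computes $\rho_T$ from $\cA$, $\sigma$ and $b_1,\dots,b_T$. It knows neither $\cE$ nor $\rho_1^*$.

The sliding-window matrix of \cite{CQ} is constant once the window is full, and we start the clock there. If overlapping windows share noise samples, the algorithm can be run on each residue class of $k$ modulo $l$. This replaces $\cE$ by $\cE^l$ and $T$ by $\lceil T/l\rceil$ in the upper bounds.

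Let $\cA_0$ be the restriction of $\cA$ to traceless matrices, and let $\mu$ and $\bar\mu$ be the smallest and largest eigenvalues of $\cA_0^\dagger\cA_0$. The strong convexity used in \cite[Eq.~(45)]{CQ} implies $\mu>0$. This condition is necessary for reconstructing all trajectories: if $\mu=0$, two distinct constant trajectories $I/d\pm h$ give data with the same law.

\subsection{Online algorithms OPG-ADMM and KF-QSE}
Let $\Pi_{\cC}$ be the Frobenius projection onto $\cC$. Both algorithms of \cite{CQ} update the state by
\begin{equation}\label{old}
\rho_k=\Pi_{\cC}\big(\rho_{k-1}-K(\cA\rho_{k-1}-b_k+w_{k-1})\big).
\end{equation}
For KF-QSE, $K=\cA^\dagger(I+\cA\cA^\dagger)^{-1}$ and $w_{k-1}=0$. For OPG-ADMM with the parameters of \cite[Eq.~(4)]{CQ}, $K=\cA^\dagger/\|\cA\|^2$, and $w_{k-1}$ combines the previous noise estimate and multiplier.

\subsection{Online algorithm SK-QSE}
The algorithm has two forms, which differ in the data they process.

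\textbf{Step 1:} In the \emph{output form}, set $y_k=b_k$, $\cM=\cA$, $s=l$ and $\nu=\sigma$. In the \emph{state form}, which requires $\mu>0$, set
\[
y_k=I/d+(\cA_0^\dagger\cA_0)^{-1}\cA_0^\dagger\big(b_k-\cA(I/d)\big),
\]
$\cM=\mathrm{id}_{\mathbb H}$, $s=N$ and $\nu^2=\sigma^2/\mu$. In both forms
\begin{equation}\label{y}
y_k=\cM\rho_k^*+z_k\in\mathbb R^s,
\end{equation}
where the $z_k$ are independent $\mathcal N(0,\Sigma)$ vectors and $\Sigma\preceq\nu^2I$.

For $T\ge4$, let $m$ be the power of two with $4m\le T<8m$, and put $\Lambda=2+m/\nu^2$. If $T<4$ or $m<4N\log(1+\Lambda)$, put $\hat y_T=y_T$ and go to \eqref{proj}. We call this the initial phase. Outside it, $m\ge4N$. Steps 2 and 3 are carried out only once for each $m$.

\textbf{Step 2:} From $y_1,\dots,y_{2m-1}$ define the block Hankel map $Y:\mathbb R^m\to(\mathbb R^s)^m$ by
\begin{equation}\label{hankel}
(Yq)_t=\frac1{\sqrt m}\sum_{j=1}^mq_j\,y_{t+j-1},\qquad 1\le t\le m.
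\end{equation}
Put $G=Y^\top Y$ and $p=\lceil d\log(3m)\rceil$. Draw an independent standard Gaussian $m\times2N$ matrix $\Omega$. Let the columns of $V$ be an orthonormal basis of the range of $G^p\Omega$, and let $v_1^\top,\dots,v_m^\top$ be the rows of $V$.

\textbf{Step 3:} Starting from $P_0=\Lambda I$, run the Kalman recursion
\begin{equation}\label{kalman}
\begin{gathered}
\delta_i=1+v_i^\top P_{i-1}v_i,\qquad K_i=P_{i-1}v_i/\delta_i,\\
P_i=P_{i-1}-\delta_iK_iK_i^\top,\qquad 1\le i\le m.
\end{gathered}
\end{equation}
For $1\le t<m$ compute the filter coefficients
\begin{equation}\label{filter}
\varphi_t=\frac1S\sum_{i=t+1}^mv_{i-t}^\top K_i,\qquad S=\sum_{i=1}^m\frac1{\delta_i}.
\end{equation}

\textbf{Step 4:} Put $\hat y_T=\sum_{t=1}^{m-1}\varphi_ty_{T-t}$ and output
\begin{equation}\label{proj}
\rho_T\in\arg\min_{\rho\in\cC}\|\cM\rho-\hat y_T\|.
\end{equation}
In the state form, \eqref{proj} is the same projection $\Pi_{\cC}$ as in \eqref{old}.

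\section{Main results}
We first give the convergence order of SK-QSE, then the limit for all algorithms, and then the comparison with OPG-ADMM and KF-QSE. Throughout,
\[
L_T=\log(3T+T/\nu^2),
\]
which has order $\log T$ at a fixed noise level.

\subsection{Convergence rate of SK-QSE algorithm}
Define the constraint loss and its mean by
\[
r(k)=\|\cA\rho_k+e_k-b_k\|^2,\qquad R(T)=\frac1T\sum_{k=1}^Tr(k).
\]
Thus $R$ is the loss $R_2$ of \cite{CQ} with the true noise in place of its estimate, and $r(k)=\|\cA(\rho_k-\rho_k^*)\|^2$.

\begin{theorem}\label{th1}
For every $\cA$ and every channel $\cE$ there is a constant $C_1=C_1(\cA,\cE)$ such that the output form of SK-QSE satisfies, for all $\rho_1^*\in\cC$, $\sigma>0$ and $T\ge1$,
\begin{equation}
\E\,r(T)\le C_1\frac{\sigma^2L_T}{T},\qquad \E R(T)\le C_1\frac{\sigma^2L_T^2}{T}.
\end{equation}
\end{theorem}

The performance index for the state is the normalized distance
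\[
D(\rho_T^*,\rho_T)=\|\rho_T-\rho_T^*\|_F^2/\|\rho_T^*\|_F^2.
\]
Theorem \ref{th1} does not need $\mu>0$. It already gives $\E D=O(\log T/T)$ whenever $\|\cA(\rho-\rho_T^*)\|\ge c'\|\rho-\rho_T^*\|_F$ for some $c'>0$, all $T$ and all $\rho\in\cC$, as in compressed sensing. When $\mu>0$, our main theorem gives a constant that is independent of the dynamics.

\begin{theorem}\label{th2}
Let $\mu>0$. For every channel, every $\rho_1^*\in\cC$ and every $T\ge1$, the state form of SK-QSE satisfies
\begin{align}
\E\|\rho_T-\rho_T^*\|_F^2&\le C\,\frac{\sigma^2d^4L_T}{\mu T},\label{upF}\\
\E D(\rho_T^*,\rho_T)&\le C\,\frac{\sigma^2d^5L_T}{\mu T}.\label{upD}
\end{align}
Once the matrix in Step 1 is precomputed, each sample costs one projection $\Pi_{\cC}$ and an amortized $O(ld^2+d^5\log^2(2T))$ arithmetic operations. The filter stores $O(d^2T)$ numbers.
\end{theorem}

The channel need not be unital or mixing, its frequencies need not be separated, and the state may move by a constant amount at every step.

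\subsection{Convergence rate of arbitrary algorithms}
Fix $\cA$ with $\mu>0$, and put $\bar\nu^2=\sigma^2/\bar\mu$. Define
\[
\mathcal D_T=\inf\ \sup_{\cE,\rho_1^*}\ \E D(\rho_T^*,\rho_T),
\]
where the infimum is over all algorithms, with no restriction on time or memory.

\begin{theorem}\label{th3}
The following bounds hold even if the supremum is restricted to channels with at most $d$ evolution operators.

(a) Let $d\ge8$, and suppose that
\begin{equation}\label{eta}
\eta:=\min\Big\{\frac{d^2}{16},\ \frac{16T}{d^2},\ \frac15\log\frac{T}{\bar\nu^2(d/4)^{12}}\Big\}\ge1.
\end{equation}
Then $\mathcal D_T\ge c\,\bar\nu^2d^5\eta/T$.

(b) For every $d\ge2$, $\liminf_{T\to\infty}T\mathcal D_T/\log T\ge c\,\bar\nu^2d$.
\end{theorem}

\begin{corollary}\label{cor}
If $1/T\le\sigma^2/\mu\le1$ and $d^{13}\le T\le e^{d^2}$, then
\begin{equation}
c\,\frac{\sigma^2d^5\log T}{\bar\mu T}\le\mathcal D_T\le C\,\frac{\sigma^2d^5\log T}{\mu T}.
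\end{equation}
\end{corollary}

The two sides agree up to an absolute constant when $\bar\mu=\mu$, for example when all Pauli observables are sampled. Hence \eqref{upD} cannot be improved in this range.

The loss caused by not knowing $\cE$ can now be read off. If $\cE$ were known, one could use $\hat y_k=(1-1/k)\cE(\hat y_{k-1})+y_k/k$ in the state form. Its error $T^{-1}\sum_k\cE^{T-k}z_k$ has mean square at most $\nu^2d^2/T$, because the Hilbert--Schmidt norm of a channel equals that of its Choi matrix, which is at most $d$. In the setting just described, ignorance of the channel therefore costs a factor of order at least $d^2\log T$.

\subsection{Error floor of OPG-ADMM and KF-QSE algorithms}
\begin{theorem}\label{th4}
Let $\mu>0$ and $\rho_k^*=I/d$ for all $k$. For each of the two algorithms \eqref{old} there is $c_1=c_1(\cA,\sigma)>0$ such that $\E D(\rho_T^*,\rho_T)\ge c_1$ for all $T\ge2$.
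\end{theorem}

So the error term of KF-QSE cannot be removed by a finer analysis. Moreover, the $O(1/\sqrt T)$ bound of \cite[Theorem 2]{CQ} fails when $\rho_k^*$ is the true state and the noise variance is fixed. A change of algorithm is necessary.

\section{Proof of the theorems}
\subsection{Proof of Theorem 1}
The proof uses four lemmas, valid for both forms of the algorithm. Lemma \ref{l1} bounds a future residual by past residuals. Lemma \ref{l2} shows that the noise shifts $G$ by nearly a multiple of the identity. Lemma \ref{l3} deduces that $V$ captures almost all of the signal. Lemma \ref{l4} turns this into a bound at time $T$.

In Lemmas \ref{l2}--\ref{l4} the initial phase is over. Let $X$ and $Z$ be defined by \eqref{hankel} with $\cM\rho_k^*$ and $z_k$ in place of $y_k$, so that $Y=X+Z$. Then
\begin{equation}\label{Xq}
(Xq)_t=\frac{\cM\cE^{t-1}h(q)}{\sqrt m},\qquad h(q)=\sum_{j=1}^mq_j\rho_j^*\in\mathbb H.
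\end{equation}
Hence $X$ has rank at most $N$. Since $\|\rho_k^*\|_F\le1$, we also have $\|X\|_F^2\le m\|\cM\|^2$. Put $\tau=\tr\Sigma\le s\nu^2$. By independence,
\begin{equation}\label{mom}
\E Z^\top Z=\tau I,\qquad \E ZZ^\top=I_m\otimes\Sigma\preceq\nu^2I.
\end{equation}

\begin{lemma}\label{l1}
There is $\Gamma=\Gamma(\cM,\cE)<\infty$ such that, for all $h\in\mathbb H$ and $k\ge m\ge N$,
\begin{equation}
\|\cM\cE^kh\|^2\le\frac\Gamma m\sum_{t=0}^{m-1}\|\cM\cE^th\|^2.
\end{equation}
If $\cM=\mathrm{id}_{\mathbb H}$, one can take $\Gamma=d$ for every channel.
\end{lemma}
\begin{IEEEproof}
A channel does not increase the trace norm $\|\cdot\|_1$ on $\mathbb H$. So for $t\le k$,
\begin{equation}\label{contr}
\|\cE^kh\|_F^2\le\|\cE^kh\|_1^2\le\|\cE^th\|_1^2\le d\,\|\cE^th\|_F^2.
\end{equation}
Averaging over $t<m$ proves the last statement.

For general $\cM$, consider the seminorm given by $|h|^2=\sum_{t<N}\|\cM\cE^th\|^2$. By the Cayley--Hamilton theorem, every $\cM\cE^k$ vanishes on its kernel. On the orthogonal complement of that kernel, the seminorm is equivalent to $\|\cdot\|_F$. With \eqref{contr} this gives $\|\cM\cE^kh\|^2\le\Gamma_0|h|^2$ for all $h$ and $k\ge0$, where $\Gamma_0$ depends only on $\cM$ and $\cE$. Apply this to $\cE^{jN}h$ with exponent $k-jN$, and average over $0\le j<\lfloor m/N\rfloor$. The lemma follows with $\Gamma=2N\Gamma_0$.
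\end{IEEEproof}

\begin{lemma}\label{l2}
The deviation $\theta=\|Z^\top Z-\tau I\|$ satisfies
\begin{equation}
\E\theta\le C\nu^2\sqrt{(s+\log m)\log m}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For an interval $\mathcal I$ of at most $2m$ integers, put $\zeta_{\mathcal I}=\sup_{\omega}\|\sum_{t\in\mathcal I}z_te^{\ii t\omega}\|$. We first show that
\begin{equation}\label{sup}
\E\zeta_{\mathcal I}^2\le Cm\nu^2(s+\log m).
\end{equation}
By Bernstein's inequality for trigonometric polynomials, $\zeta_{\mathcal I}$ is at most twice the maximum over $16m$ equally spaced frequencies. At each of these, the real and imaginary parts of the sum are centered Gaussian vectors $\xi\in\mathbb R^s$ with covariance at most $2m\nu^2I$. Each satisfies $\E\exp(\|\xi\|^2/(8m\nu^2))\le2^{s/2}$. Summing over these $32m$ vectors and using Jensen's inequality gives \eqref{sup}.

Let $Z'$ be an independent copy of $Z$. The pair $(Z+Z',Z-Z')/\sqrt2$ has the same law as $(Z,Z')$. Therefore
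\begin{equation}\label{dec}
\E\theta\le\E\|Z^\top Z-Z'^\top Z'\|\le2\,\E\|Z^\top Z'\|.
\end{equation}
Given $Z$, the $m\times m$ matrix $M=Z^\top Z'$ is centered and Gaussian. Write $\E'$ for the expectation over $Z'$. The matrix Gaussian series inequality \cite[Theorem 4.1.1]{Tropp} states that
\[
\begin{gathered}
\E'\|M\|\le\sqrt{2w\log(2m)},\\
w=\max\{\|\E'MM^\top\|,\ \|\E'M^\top M\|\}.
\end{gathered}
\]
Up to reversing the input, $\sqrt mZ$ is a section of the convolution with $(z_1,\dots,z_{2m-1})$. So \eqref{mom} gives
\[
\|\E'MM^\top\|\le\nu^2\|Z\|^2\le\nu^2\zeta_{[1,2m-1]}^2/m.
\]
For a unit vector $q$,
\[
(Mq)_i=\frac1m\sum_u\Big\langle\sum_{\substack{1\le t,j\le m\\ t+j-1=u}}q_jz_{t+i-1},\ z'_u\Big\rangle.
\]
The inner sum is the convolution of $q$ with $(z_i,\dots,z_{i+m-1})$. By Parseval's identity, $\E'(Mq)_i^2\le\nu^2\zeta_{[i,i+m-1]}^2/m^2$. Thus
\[
\|\E'M^\top M\|\le\frac{\nu^2}{m^2}\sum_{i=1}^m\zeta_{[i,i+m-1]}^2.
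\]
Now \eqref{sup} gives $\E w\le C\nu^4(s+\log m)$. The lemma follows from \eqref{dec} and Jensen's inequality.
\end{IEEEproof}

\begin{lemma}\label{l3}
The projection $Q=I-VV^\top$ satisfies
\begin{equation}
\E\|XQ\|_F^2\le4N\nu^2+2N\big(\tau/d+3\,\E\theta\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\Pi$ be the orthogonal projection onto the range of $X$. It is deterministic and has rank at most $N$. Put $G_1=Y^\top\Pi Y$ and $G_2=Z^\top\Pi Z$. Since $(I-\Pi)Y=(I-\Pi)Z$,
\begin{equation}\label{split}
G=G_1-G_2+Z^\top Z\preceq G_1+(\tau+\theta)I.
\end{equation}
Let $g_1\ge\dots\ge g_m\ge0$ be the eigenvalues of $G$. As $G_1$ has rank at most $N$, \eqref{split} gives $g_{N+1}\le\tau+\theta$.

We apply \cite[Theorem 10.5]{HMT} to $G^p$, with target rank and oversampling both equal to $N$. It states that
\[
\E_\Omega\|QG^p\|_F\le\Big(1+\frac N{N-1}\Big)^{1/2}\Big(\sum_{j>N}g_j^{2p}\Big)^{1/2},
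\]
and the right side is at most $\sqrt{3m}\,g_{N+1}^p$. Put $g=\|QGQ\|$. For a unit vector $q=Qq$, convexity gives $(q^\top Gq)^p\le q^\top G^pq\le\|QG^p\|_F$. Hence
\begin{equation}\label{g}
\E_\Omega\,g\le(3m)^{1/(2p)}g_{N+1}\le(1+1/d)(\tau+\theta).
\end{equation}

The identity in \eqref{split} also gives
\[
QG_1Q\preceq QG_2Q+(g-\tau+\theta)Q.
\]
The rank of $Q$ is at least $m-2N\ge N$. So the range of $Q$ has an $N$-dimensional subspace that contains the range of $QG_1Q$. Taking traces on this subspace, we obtain
\[
\tr(QG_1Q)\le\tr G_2+N(g-\tau+\theta).
\]
Since $X=\Pi Y-\Pi Z$,
\[
\begin{aligned}
\|XQ\|_F^2&\le2\tr(QG_1Q)+2\tr G_2\\
&\le4\tr G_2+2N(g-\tau+\theta).
\end{aligned}
\]
Finally, $\E\tr G_2\le N\nu^2$ by \eqref{mom}, and $\E(g-\tau+\theta)\le\tau/d+3\,\E\theta$ by \eqref{g}.
\end{IEEEproof}

\begin{lemma}\label{l4}
With $\Gamma$ as in Lemma \ref{l1},
\begin{multline}
\E\|\hat y_T-\cM\rho_T^*\|^2\\
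\le\frac2m\Big(\Gamma\,\E\|XQ\|_F^2+\Gamma\|\cM\|^2\nu^2+2N\tau L_T\Big).
\end{multline}
\end{lemma}
\begin{IEEEproof}
Put $B=I+\Lambda VV^\top$. Define $q^{(i)}\in\mathbb R^m$ by
\[
q^{(i)}_j=\begin{cases}-v_j^\top P_{i-1}v_i,&j<i,\\ 1,&j=i,\\ 0,&j>i.\end{cases}
\]
The Sherman--Morrison formula and \eqref{kalman} give $P_{i-1}^{-1}=\Lambda^{-1}I+\sum_{j<i}v_jv_j^\top$. Hence $\Lambda V^\top q^{(i)}=P_{i-1}v_i$. It follows that $(Bq^{(i)})_j=0$ for $j<i$ and $(Bq^{(i)})_i=\delta_i$. So the $q^{(i)}$ are $B$-orthogonal, with $q^{(i)\top}Bq^{(i)}=\delta_i$. They are the columns of a unit triangular matrix, and $B\succeq I$. Therefore
\begin{equation}\label{chol}
\begin{gathered}
\sum_i\frac{q^{(i)}q^{(i)\top}}{\delta_i}=B^{-1},\qquad\prod_i\delta_i=\det B,\\
\|q^{(i)}\|^2\le\delta_i.
\end{gathered}
\end{equation}
Since $1-1/x\le\log x$ and $V$ has at most $2N$ columns,
\begin{equation}\label{logdet}
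m-S=\sum_i\frac{\delta_i-1}{\delta_i}\le\log\det B\le2N\log(1+\Lambda).
\end{equation}
In particular $S\ge m/2$.

By \eqref{filter}, $\hat y_T$ is the convex combination, with weights $1/(S\delta_i)$, of the predictors $\hat y^{(i)}=-\sum_{j<i}q^{(i)}_jy_{T-i+j}$. Their errors are
\[
\cM\rho_T^*-\hat y^{(i)}=\cM\cE^{T-i}h(q^{(i)})+\sum_{j<i}q^{(i)}_jz_{T-i+j}.
\]
Here $T-i\ge3m$, so the noise terms are independent of $V$. Lemma \ref{l1}, \eqref{Xq} and \eqref{chol} give
\[
\E\big[\|\cM\rho_T^*-\hat y^{(i)}\|^2\,\big|\,V\big]\le\Gamma\|Xq^{(i)}\|^2+\tau(\delta_i-1).
\]
By convexity and \eqref{chol}, the conditional mean square error of $\hat y_T$ is at most
\[
\frac1S\Big(\Gamma\tr(XB^{-1}X^\top)+\tau(m-S)\Big).
\]
We have $B^{-1}\preceq Q+\Lambda^{-1}I$ and $\|X\|_F^2/\Lambda\le\|\cM\|^2\nu^2$. These bounds, \eqref{logdet} and $\log(1+\Lambda)\le L_T$ prove the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th1}]
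The point $\cM\rho_T$ is the projection of $\hat y_T$ onto the compact convex set $\cM(\cC)$, which contains $\cM\rho_T^*$. So \eqref{proj} does not increase the error. Lemmas \ref{l2}--\ref{l4} and $m>T/8$ give
\begin{multline}\label{master}
\E\|\cM(\rho_T-\rho_T^*)\|^2\le\frac{C\nu^2}{T}\Big[NsL_T\\
+\Gamma\Big(\|\cM\|^2+\frac{Ns}{d}+N\sqrt{(s+L_T)L_T}\Big)\Big].
\end{multline}
In the initial phase, the left side is at most $\tau\le s\nu^2$ and $T\le32NL_T$, so \eqref{master} holds there too. Taking $\cM=\cA$ gives the bound on $r(T)$. The bound on $R(T)$ follows because $L_k\le L_T$ and $\sum_{k\le T}1/k\le L_T$.
\end{IEEEproof}

\subsection{Proof of Theorem 2}
We specialize \eqref{master} and then count the operations.

\begin{IEEEproof}
In the state form, $s=N=d^2$, $\|\cM\|=1$ and $\Gamma=d$. The bracket in \eqref{master} equals
\[
d^4L_T+d+d^4+d^3\sqrt{(d^2+L_T)L_T}\le5d^4L_T.
\]
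This proves \eqref{upF}. Since $\|\rho_T^*\|_F^2\ge1/d$, \eqref{upD} follows.

Multiplying a vector by $G$ takes $2N$ scalar convolutions, or $O(Nm\log m)$ operations with the fast Fourier transform (FFT). Step 2 needs $2Np$ such products and an orthonormalization, which cost $O(d^5m\log^2m)$ in all. The recursion \eqref{kalman} costs $O(N^2m)$, and \eqref{filter} consists of at most $2N$ scalar correlations. These costs are shared by $4m$ samples.

For Step 4 we use the usual method of online convolution \cite{FS}. Split the lags into blocks $[2^a,2^{a+1})$. The contribution of block $a$ to the next $2^a$ outputs involves only data already received, so it can be computed by FFT once every $2^a$ samples. The amortized total is $O(N\log^2m)$ per sample. Step 1 costs $O(lN)$. The data, $V$, the gains and the FFT workspace occupy $O(NT)$ numbers.
\end{IEEEproof}

The cancellation of $\tau$ in Lemma \ref{l3} is what gives the optimal power of $d$. The matrix $Z^\top Z$ can have size $d^2\nu^2$, but its deviation from a scalar matrix has size only $d\nu^2$, up to logarithms. The factor $d$ saved in this way pays for the passage through the trace norm in \eqref{contr}.

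\subsection{Proof of Theorem 3}
Lemma \ref{l5} constructs a trigonometric polynomial that has a narrow peak at the end of an arc and coefficients of controlled size. Lemma \ref{l6} realizes it as the time profile of a perturbation of the state, in any of about $d^2/16$ directions. The theorem then follows from testing the sign in each direction.

For part (a), put $b=d/4$, $J=b^2$ and $\alpha_*=\eta/J$. Condition \eqref{eta} implies
\begin{equation}\label{cond}
1\le\eta\le J,\qquad J\eta\le T,\qquad \bar\nu^2b^{12}e^{5\eta}\le T.
\end{equation}

\begin{lemma}\label{l5}
There is a real polynomial $F(\alpha)=\sum_{j=0}^{J-1}c_j\cos j\alpha$ with $F(\alpha_*)=1$, $\sum_jc_j^2\le\eta e^{4\eta}/J$, and
\begin{equation}\label{peak}
0\le F(\alpha_*+t)\le\min\Big\{1,\frac5{J\eta t}\Big\},\quad 0<t\le\pi-\alpha_*.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $U_{J-1}$ be the Chebyshev polynomial of the second kind, and put
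\[
F(\alpha)=\frac{U_{J-1}(u)^2}{J^2},\qquad u=\frac{\cos(\alpha/2)}{\cos(\alpha_*/2)}.
\]
This is a polynomial of degree $J-1$ in $u^2$, and hence in $\cos\alpha$. Also $F(\alpha_*)=1$. For $\alpha=\alpha_*+t\le\pi$ we have $0\le u<1$, so $U_{J-1}(u)^2\le\min\{J^2,(1-u^2)^{-1}\}$. Since $\alpha_*\le1$, the angle $(\alpha+\alpha_*)/2$ lies in $[\alpha_*,\pi-\alpha_*]$. Hence
\[
1-u^2=\frac{\cos\alpha_*-\cos\alpha}{1+\cos\alpha_*}\ge\sin\alpha_*\sin\frac t2\ge\frac{\alpha_*t}5,
\]
which proves \eqref{peak}.

On $[0,\alpha_*]$ we have $1\le u\le\cosh\alpha_*$. As $U_{J-1}(\cosh x)\le Je^{Jx}$ for $x\ge0$, it follows that $F\le e^{2\eta}$ there. By Parseval's identity,
\[
\sum_jc_j^2\le\frac2\pi\int_0^\pi F^2\le\frac2\pi\Big(\frac{\eta e^{4\eta}}J+\frac{10}{J\eta}\Big)\le\frac{\eta e^{4\eta}}J.
\]
\end{IEEEproof}

Put $\gamma=1/T$, $\alpha_k=\alpha_*+(T-k)\gamma$ and $f_k=(1-\gamma)^{k-1}F(\alpha_k)$ for $1\le k\le T$. From \eqref{peak} and comparison with an integral,
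\begin{equation}\label{f}
\begin{gathered}
0\le f_k\le1,\qquad f_T\ge e^{-1},\\
\sum_{k=1}^Tf_k^2\le1+\frac{10T}{J\eta}\le\frac{11T}{J\eta}.
\end{gathered}
\end{equation}
Split $\mathbb C^d=\mathcal S\oplus\mathcal R$ into two subspaces of dimension $2b$. Fix $\mathcal R_0\subset\mathcal R$ of dimension $b$, and put $\kappa=e^{-2\eta}/(4b^2\sqrt\eta)$.

\begin{lemma}\label{l6}
There are matrices $\rho_1^0,\dots,\rho_T^0$ with the following property. For every traceless Hermitian $\Delta$ supported on $\mathcal R_0$ with $\|\Delta\|_F\le2\kappa/b^2$, the sequence
\begin{equation}\label{traj}
\rho_k^*=\rho_k^0+f_k\Delta,\qquad1\le k\le T,
\end{equation}
is a trajectory of states under a channel with at most $d$ evolution operators, and $\|\rho_T^*\|_F^2\le6/d$.
\end{lemma}
\begin{IEEEproof}
Choose an orthonormal basis $|x\rangle,|y'\rangle$, $0\le x,y<b$, of $\mathcal S$. Define $H|x\rangle=bx|x\rangle$ and $H|y'\rangle=-y|y'\rangle$. For $j=bx+y\in\{0,\dots,J-1\}$ put $E_j=|x\rangle\langle y'|$. Then $e^{-\ii\gamma H}E_je^{\ii\gamma H}=e^{-\ii j\gamma}E_j$. Put
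\[
\begin{gathered}
\beta_j=\big((1-\gamma)e^{-\ii j\gamma}-1\big)/\gamma,\\
\Xi_k=\kappa\sum_jc_j\big(\beta_je^{\ii j\alpha_k}E_j+\bar\beta_je^{-\ii j\alpha_k}E_j^\dagger\big).
\end{gathered}
\]
Since $|\beta_j|\le j+1\le J$, each of the two off-diagonal blocks of $\Xi_k$ has Frobenius norm at most $\kappa\sqrt{J\eta}\,e^{2\eta}=1/d$. Therefore
\begin{equation}\label{source}
0\preceq I_{\mathcal S}/d+\Xi_k\preceq2I_{\mathcal S}/d.
\end{equation}

Define orthonormal vectors $\psi_\pm\in\mathcal S$ and matrices $\omega_\pm$ by
\[
\psi_\pm=\frac{\sum_x|x\rangle\pm\sum_y|y'\rangle}{\sqrt{2b}},\qquad
\omega_\pm=\frac{I_{\mathcal R_0}}b\pm\frac b{2\kappa}\Delta.
\]
By the bound on $\Delta$, the $\omega_\pm$ are density matrices on $\mathcal R_0$. Fix a unitary $W:\mathcal S\to\mathcal R$ and an orthonormal basis $u_1,\dots,u_b$ of $\mathcal R_0$. The $2b+2\le d$ operators
\[
\begin{aligned}
A_0&=\sqrt{1-\gamma}\,e^{-\ii\gamma H}\oplus I_{\mathcal R},\\
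A_1&=\sqrt\gamma\,W\big(I_{\mathcal S}-\psi_+\psi_+^\dagger-\psi_-\psi_-^\dagger\big),\\
A_{\pm,i}&=\sqrt\gamma\,\omega_\pm^{1/2}u_i\psi_\pm^\dagger,\qquad1\le i\le b,
\end{aligned}
\]
satisfy $\sum A^\dagger A=I$, and so define a channel. Take $\rho_1^*=I/d+\Xi_1+f_1\Delta$. This is a state by \eqref{source} and $\|\Delta\|_F\le1/d$.

The trajectory stays block diagonal, and its $\mathcal S$ block is $(1-\gamma)^{k-1}(I_{\mathcal S}/d+\Xi_k)$, which does not depend on $\Delta$. Put $p_k^\pm=\psi_\pm^\dagger\rho_k^*\psi_\pm$. As $\psi_\pm^\dagger E_j\psi_\pm=\pm1/(2b)$, for $k<T$ we have
\[
\begin{aligned}
\gamma(p_k^+-p_k^-)&=\frac{2\kappa}b(1-\gamma)^{k-1}\,\mathrm{Re}\sum_jc_j\gamma\beta_je^{\ii j\alpha_k}\\
&=\frac{2\kappa}b(f_{k+1}-f_k).
\end{aligned}
\]
From time $k$ to $k+1$, the $\mathcal R$ block increases by
\begin{equation}\label{incr}
A_1\rho_k^*A_1^\dagger+\gamma\big(p_k^+\omega_++p_k^-\omega_-\big).
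\end{equation}
This equals $(f_{k+1}-f_k)\Delta$ plus a matrix independent of $\Delta$, which proves \eqref{traj}.

The $\mathcal R$ block starts below $2I/d$. By \eqref{source} and $\omega_++\omega_-\preceq I$, each of the two terms in \eqref{incr} is at most $2\gamma I/d$. Hence $\rho_T^*\preceq6I/d$, and $\|\rho_T^*\|_F^2\le6/d$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th3}]
(a) Let $O_1,\dots,O_{J-1}$ be an orthonormal basis of the traceless Hermitian matrices on $\mathcal R_0$. With independent uniform signs $\varsigma_i$, put
\[
\Delta=\epsilon\sum_i\varsigma_iO_i,\qquad\epsilon^2=\frac{\bar\nu^2J\eta}{11T}.
\]
By \eqref{cond} and $\eta^2\le e^\eta$,
\[
\|\Delta\|_F^2\le\frac{\bar\nu^2b^4\eta}{11T}\le\frac{e^{-4\eta}}{11b^8\eta}\le\Big(\frac{2\kappa}{b^2}\Big)^2,
\]
so Lemma \ref{l6} applies.

By \eqref{f}, changing one sign moves the mean of $(b_1,\dots,b_T)$ by a distance at most $2\epsilon(\bar\mu\sum_kf_k^2)^{1/2}\le2\sigma$. Even given the other signs, every test for $\varsigma_i$ therefore errs with probability at least $\Phi(-1)$, where $\Phi$ is the standard normal distribution function. Use the sign of $\langle O_i,\rho_T-\rho_T^0\rangle$ as the test. An error implies $|\langle O_i,\rho_T-\rho_T^*\rangle|\ge\epsilon f_T$. On average over the signs,
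\[
\E\|\rho_T-\rho_T^*\|_F^2\ge\Phi(-1)(J-1)\epsilon^2e^{-2}\ge c\,\frac{\bar\nu^2d^4\eta}T.
\]
Since $\|\rho_T^*\|_F^2\le6/d$, part (a) follows.

(b) Put $n_T=\lceil T/2\rceil-1$ and $\epsilon^2=\bar\nu^2\log n_T/(2T)$. For large $T$ we have $\epsilon\le1/d$. Compare the constant trajectory $I/d$ with the unitary trajectories
\[
\rho_k^{(j)}=\frac Id+\epsilon\big(e^{2\pi\ii jk/T}|0\rangle\langle1|+e^{-2\pi\ii jk/T}|1\rangle\langle0|\big)
\]
for $1\le j\le n_T$. They shift the mean of the data by mutually orthogonal vectors $a_j$, with $\|a_j\|^2\le2\bar\mu\epsilon^2T=\sigma^2\log n_T$. The $\chi^2$ divergence of their uniform mixture from the law under $I/d$ is
\[
n_T^{-2}\sum_{j,j'}e^{\langle a_j,a_{j'}\rangle/\sigma^2}-1\le1.
\]
The total variation distance is thus at most $1/2$. All $\rho_T^{(j)}$ coincide and lie at squared distance $2\epsilon^2$ from $I/d$. For any estimate, the squared errors to these two points sum to at least $\epsilon^2$. Integrating against the smaller of the two densities shows that some trajectory has mean square error at least $\epsilon^2/4$. All these states have $\|\rho\|_F^2\le2/d$, so $\mathcal D_T\ge d\epsilon^2/8$.
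\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor}]
The assumptions force $d\ge8$ and give $L_T\le3\log T$ and $\bar\nu\le1$. Each of the three terms in \eqref{eta} is then at least $\max\{1,(\log T)/65\}$. Apply Theorems \ref{th2} and \ref{th3}(a).
\end{IEEEproof}

The two logarithms have different origins. In (b) it is the cost of searching for a frequency. In (a) all frequencies are known, and it appears because a higher signal-to-noise ratio leaves room for a narrower peak in \eqref{f}.

\subsection{Proof of Theorem 4}
The floor arises because the newest noise enters \eqref{old} with a fixed gain.

\begin{IEEEproof}
By \eqref{old}, $\rho_T=\Pi_{\cC}(u+Ke_T)$, where $u$ is independent of $e_T$. Fix a traceless $O\in\mathbb H$ of unit norm. Since $\cA O\ne0$, the number $\sigma_0=\sigma\|K^\dagger O\|$ is positive for both gains. Put $t=\min\{1/d,\sigma_0/2\}$.

If $\|\rho_T-I/d\|_F<t$, then $\rho_T$ lies in the relative interior of $\cC$. In that case $\rho_T-I/d$ is the traceless part of $u+Ke_T$, and so $|\langle O,u+Ke_T\rangle|<t$. Given $u$, this inner product is Gaussian with standard deviation $\sigma_0$. The event therefore has probability at most $2t/(\sigma_0\sqrt{2\pi})<1/2$. Hence $\E D(\rho_T^*,\rho_T)\ge dt^2/2$.
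\end{IEEEproof}

\section{Conclusion}
Under persistent Gaussian noise, OPG-ADMM and KF-QSE both have an error floor. SK-QSE removes it without using the evolution operators, at an amortized cost polylogarithmic in $T$. For informationally complete sampling its expected normalized distance is $O(\sigma^2d^5\log T/(\mu T))$ for every channel. The order in $T$ is optimal, and for well-conditioned sampling the whole bound is optimal in the range of Corollary \ref{cor}. The exact dependence on $d$ outside that range is not settled here. Nor is it settled how far the memory, which grows linearly with $T$, can be reduced.

\end{document}
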